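# The critical weight scale for the approximation of maps on smooth manifolds by deep ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation theorems for deep ReLU networks on manifolds constrain the width $N$, the depth $L$ and a bound $B$ on the individual weights. We ask how small $B$ can be when the depth is unrestricted. Let $\mathcal M\subset\mathbb R^D$ be a closed $d$-dimensional manifold and let $k\ge2$. For all widths in an arithmetic progression depending only on $d$ and $k$, we prove that the networks are dense in $C(\mathcal M,\mathbb R^k)$ if and only if
$$NB>\sqrt{\min\{k,d+1\}}.$$
For other large widths the threshold is the same up to a factor $1+O(1/N)$. It does not depend on the ambient dimension, nor on the smallest dimension in which $\mathcal M$ can be embedded. On the cube $[0,1]^d$, the number $d+1$ is replaced by $d$. At every scale above the threshold, sufficiently wide networks already approximate $\beta$-Hölder maps at the optimal rate $L^{-2\beta/d}$.

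*Keywords:* approximation theory, bounded weights, deep neural network, manifold learning, universal approximation

*MSC:* 41A25, 41A30, 41A46, 68T07

## 1. Introduction

The cost of approximating a function on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ by a deep neural network (NN) is governed by $d$ rather than by $D$ [2, 3]. Labate and Shi [1] pursued this principle down to the constants. They consider ReLU NNs of width $N$, depth $L$ and *scale* $B$, meaning that every weight and bias is at most $B$ in absolute value. For $\beta$-Hölder functions they obtain an error bound
$$C\,(N^2L^2\log N)^{-\beta/d_e},$$
where neither $C$ nor the effective dimension $d_e$ depends on $D$. To keep the scale free of $D$ as well, they use a random sign matrix as the input layer. In their generalization analysis the scale enters mainly through the product $NB$, and their covering number estimate [1, Lemma 5] assumes $NB>2$.

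This suggests a question. *Is there a critical value of $NB$ below which no amount of depth yields universal approximation on $\mathcal M$, and which dimension does it see?*

One obstruction is familiar: if $NB\le1$, no inner layer can expand distances. For scalar functions this is essentially the only obstruction. However, networks on manifolds often have vector outputs, such as coordinates, class scores or reconstructions of the input. Our main result is that, for a closed manifold and $k\ge2$ outputs, the condition for universality is
$$NB>\sqrt{\min\{k,\,d+1\}}. \tag{1}$$
Theorem 1 gives the precise statement. The extra unit in $d+1$ is topological. A network that maps $\mathcal M$ around a large $d$-sphere must map a cone over $\mathcal M$ onto a large $(d+1)$-ball, and layers violating (1) cannot expand $(d+1)$-dimensional volume.

The sufficiency of (1) is the harder part. Just above $NB=\sqrt{d+1}$, a layer can expand at most $d+1$ directions. Yet $\mathcal M$ may not embed in any Euclidean space of dimension less than $2d$. We embed $\mathcal M$ instead in the product of an interval and $d$ star-shaped trees. The main new ingredient, Theorem 3, shows that such a tree can be amplified along a *single* expanding direction. The information that distinguishes its legs decays, but it can be restored repeatedly at the price of an arbitrarily small error.

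Sec. 2 fixes the notation. Sec. 3 reviews earlier work and states the results, which are proved in Sec. 4. An auxiliary approximation lemma is proved in Appendix A.

## 2. Notation and Definitions

We write $\varrho(t)=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm. The Frobenius norm of a matrix is $\|A\|_F$. For a continuous map $f$ on a compact set $X$, we put $\|f\|_X=\max_X|f|$. A *closed manifold* is a smooth compact submanifold of $\mathbb R^D$ without boundary, of dimension $d\ge1$. For $\beta\in(0,1]$, the ball $\mathcal H_k(\beta,X,M)$ consists of the maps $f:X\to\mathbb R^k$ with $|f|\le M$ and $|f(x)-f(y)|\le M|x-y|^\beta$. For $m\in\mathbb N$ we set
$$h_m=2^{\lceil\log_2m\rceil},\qquad \nu_m=m\,h_m<2m^2 .$$

**Definition 1 (Neural network classes).** A NN with $L\ge1$ hidden layers computes $\Phi(x)=A_{L+1}x_L+b_{L+1}$, where $x_0=x$ and $x_l=\varrho(A_lx_{l-1}+b_l)$. It has *width* $N$ if each hidden layer has at most $N$ neurons, and *depth* $L'$ if $L\le L'$. It has *scale* $B$ if all entries of the $A_l$ and $b_l$ lie in $[-B,B]$. It is *bias-free* if every $b_l$ vanishes, in which case it is positively homogeneous.

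We denote by $\mathcal F_k(N,L,B)$ the class of maps $\mathbb R^D\to\mathbb R^k$ computed with width $N$, depth $L$ and scale $B$. We put $\mathcal F_k(N,B)=\bigcup_L\mathcal F_k(N,L,B)$.

**Definition 2 (Concatenation [4]).** The NN $\Phi_2\odot\Phi_1$ computes $\Phi_2\circ\Phi_1$ by passing the output $z$ of $\Phi_1$ through a hidden layer $(\varrho(z),\varrho(-z))$. Its scale is the larger of the two scales. It is bias-free if both factors are.

**Remark 1.** Let $0<\theta\le1$. If we replace $(A_l,b_l)$ by $(\theta A_l,\theta^lb_l)$, the output is multiplied by $\theta^{L+1}$ and the scale by $\theta$. The output can also be multiplied by any factor in $(0,1]$ by changing only the last layer.

**Definition 3 (Stars).** For $n\ge2$ let $v_j=(\cos\frac{2\pi j}{n},\sin\frac{2\pi j}{n})$, $1\le j\le n$. The *star with $n$ legs* is $Y_n=\bigcup_j[0,1]v_j\subset\mathbb R^2$. We put
$$W_{m,n}=[1,2]\times Y_n^{\,m-1}\subset\mathbb R^{2m-1},$$
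and write its points as $(r,y_2,\dots,y_m)$. A map $f$ on $X$ *factors through* $W_{m,n}$ if $f=\psi\circ\phi$ with continuous $\phi:X\to W_{m,n}$ and $\psi:W_{m,n}\to\mathbb R^k$.

**Remark 2.** For $y\in\mathbb R^2$ let
$$q_j(y)=\frac{\varrho\big(\min_{i\ne j}\langle y,v_j-v_i\rangle\big)}{1-\cos(2\pi/n)} .$$
At most one $q_j(y)$ is nonzero. For $t\ge0$ we have $q_j(tv_j)=t$ and $q_i(tv_j)=0$ for $i\neq j$. Hence the maps $r\mapsto\min\{2,\max\{1,r\}\}$ and $y_c\mapsto\sum_j\min\{q_j(y_c),1\}v_j$ define a retraction $\Pi$ of $\mathbb R^{2m-1}$ onto $W_{m,n}$. It is computed by a NN.

## 3. Main Theorems

Three lines of earlier work bear on our question.

The first concerns bounded weights. Large weights can be traded for depth by homogeneity [5]. Ou and Bölcskei [6] determined the order of the metric entropy of ReLU classes with $B\ge1$. Nagler [7] recently proved that the optimal rate $(N^2L^2\log N)^{-\beta/d}$ on the cube, found in [8], is attained with $B=1$. In these results $NB\ge N$, far above (1).

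The second concerns thresholds for universality in other resources, notably the width [9, 10]. Approximation under constraints on matrix norms is studied in [11, 12], where the width is allowed to grow.

The third, and the closest to ours, is Jacot's analysis of weight decay [13]. He considers the least squared parameter norm per layer needed to represent a piecewise linear map exactly, as the depth tends to infinity. He shows that it lies between two ranks: the rank of the Jacobian, and the least dimension of a Euclidean space through which the map factors. Our lower bound uses the same inequality between singular values and Frobenius norms. For an embedding of $\mathcal M$, the two ranks correspond to $d$ and to the embedding dimension of $\mathcal M$. Theorem 1 shows that, in general, neither gives the threshold for uniform approximation.

**Theorem 1.** *Let $\mathcal M\subset\mathbb R^D$ be a closed $d$-dimensional manifold, let $k\ge2$, and put $m=\min\{k,d+1\}$.*

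*(a) There are a smooth map $f_*:\mathcal M\to\mathbb R^k$ with $\|f_*\|_{\mathcal M}=1$ and a constant $C_0=C_0(\mathcal M,k)$ with the following property. For every $R>0$ and every NN $\Phi$ of width $N$ and scale $B$ with exactly $L$ hidden layers,*
$$\|\Phi-Rf_*\|_{\mathcal M}\ \ge\ R-C_0\,B\Big(\frac{NB}{\sqrt m}\Big)^{L}. \tag{2}$$

*(b) Let $N\ge4d+2k+14m^2$ be a multiple of $\nu_m$. Then $\mathcal F_k(N,B)$ is dense in $C(\mathcal M,\mathbb R^k)$ if and only if $NB>\sqrt m$.*

**Remark 3.** Part (a) holds for all widths, and part (b) can be applied to a subset of the neurons. So for every $N\ge4d+2k+16m^2$, the infimum $B_c$ of the scales that give density satisfies
$$\frac{\sqrt m}{N}\le B_c\le\frac{\sqrt m}{N-2m^2}.$$
Below the threshold, (2) shows that very deep networks approximate $f_*$ essentially no better than the zero map does.

**Remark 4.** Neither the threshold nor the admissible widths depend on $D$, on the reach, on the volume or on the topology of the closed manifold. Embedding $\mathcal M$ in $\mathbb R^e$ and amplifying the coordinates linearly would require $NB>\sqrt e$. For the random projection of [1], $e=d_e$. For the projective space $\mathbb{RP}^d$ with $d$ a power of two, every embedding has $e\ge2d$ [14]. The threshold is nevertheless $\sqrt{d+1}$ for all $k>d$.

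**Remark 5.** The proof of (a) uses only the Frobenius norms of the weight matrices and ignores the biases. In the proof of (b), the first matrix can be taken as small as we wish. Hence, for the widths in (b), the NNs with arbitrary biases and all $\|A_l\|_F\le\lambda$ are dense if and only if $\lambda>\sqrt m$. The entrywise bound $\lambda/N$ therefore costs nothing in comparison with the Frobenius bound $\lambda$.

The threshold drops when the domain is a cube or when the error is measured in the mean.

**Corollary 1.** *(i) Theorem 1 holds for the cube $[0,1]^d$ in place of $\mathcal M$, for $d,k\ge2$, with $m=\min\{k,d\}$.*

*(ii) Let $\mathcal M$ be a closed $d$-dimensional manifold, $k\ge1$, $N\ge4d+2k+14$ and $(N-4)B>1$. Then $\mathcal F_k(N,B)$ is dense in $L^p(\mathcal M,\mu;\mathbb R^k)$ for every Borel probability measure $\mu$ and every $1\le p<\infty$. If $k=1$, it is dense in $C(\mathcal M,\mathbb R)$.*

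Our second theorem shows that, above the threshold, there is no intermediate range of slower rates.

**Theorem 2.** *Let $\mathcal M$, $k$ and $m$ be as in Theorem 1, and let $\beta\in(0,1]$ and $M>0$. There is $N_1=N_1(d,k,\beta)$ such that, if $N\ge N_1$ is a multiple of $\nu_m$ and $NB>\sqrt m$, then for all $L\ge1$*
$$\sup_{f\in\mathcal H_k(\beta,\mathcal M,M)}\ \inf_{\Phi\in\mathcal F_k(N,L,B)}\|\Phi-f\|_{\mathcal M}\ \le\ C\,L^{-2\beta/d}.$$
*The constant $C$ depends on $\mathcal M,k,\beta,M,N,B$ but not on $L$.*

**Remark 6.** The rate is optimal by the usual entropy comparison. For fixed $N$ and $B$ there are $O(L)$ parameters, and the output is $e^{O(L)}$-Lipschitz in them. So the $\epsilon$-entropy of the class is $O(L^2+L\log(1/\epsilon))$, whereas that of the Hölder ball is at least $c\,\epsilon^{-d/\beta}$ [15]. Unlike [1], we make no claim that the constant $C$ is independent of $D$.

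## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

We begin with the effect of a network on $m$-dimensional Hausdorff measure, which we denote by $\operatorname{vol}_m$.

**Lemma 1.** *Let $\Phi:\mathbb R^D\to\mathbb R^m$ be a NN of width $N$ and scale $B$ with exactly $L$ hidden layers. Let $E\subset\mathbb R^D$ be a finite union of Lipschitz images of $[0,1]^m$. Then*
$$\operatorname{vol}_m(\Phi(E))^{1/m}\le\sqrt D\,B\,\big(NB/\sqrt m\big)^L\operatorname{vol}_m(E)^{1/m}.$$

*Proof.* Translations and the 1-Lipschitz map $\varrho$ do not increase $\operatorname{vol}_m$. By the area formula [16, Sec. 3.2], a matrix $A$ multiplies the measure of a rectifiable set by at most the product of its $m$ largest singular values. By the arithmetic-geometric mean inequality, this product is at most $(\|A\|_F/\sqrt m)^m$. Finally, $\|A_1\|_F\le B\sqrt{ND}$ and $\|A_{L+1}\|_F\le B\sqrt{Nm}$, while $\|A_l\|_F\le NB$ for $2\le l\le L$. □

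For the constructive part we need to make networks narrow, with uniform control of their depth and scale. The argument is a version of the one by Hanin and Sellke [9].

**Lemma 2.** *Let $G:\mathbb R^p\to\mathbb R^q$ be computed by a NN of scale $s$ with at most $s$ neurons, counting inputs and outputs. Then $G$ is computed by a NN of width $2p+2q+3$ whose depth and scale are bounded in terms of $s$ only. This NN is bias-free if the original one is.*

*Proof.* Consider functions $P-Q$, where $P$ and $Q$ are maxima of finitely many affine forms. They are closed under linear combinations. They are also closed under $\varrho$, since $\varrho(P-Q)=\max\{P,Q\}-Q$. By induction over the neurons, each coordinate of $G$ has this form, with the number of forms and their coefficients bounded in terms of $s$. The forms are linear in the bias-free case.

We process one form $\ell$ per layer. A real number $t$ is carried by the two neurons $\varrho(\pm t)$. We use $2p$ neurons for the input $z$, $2q$ for the partial outputs and two for a running maximum $t$. One more neuron performs the update $t\mapsto t+\varrho(\ell(z)-t)$. Each completed maximum is added to, or subtracted from, the corresponding output. □

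The next lemma shows that the growth allowed by Lemma 1 can be approached on a cone, using slightly perturbed sign matrices. The perturbation carries a weak side signal on the same neurons.

**Lemma 3.** *Let $m\ge1$, let $N\ge14m^2$ be a multiple of $\nu_m$, and let $\sqrt m/N<B\le1$. There are $\gamma>1$ and $\zeta\in(0,1)$ with the following property. For every $T\in\mathbb N$, some bias-free NN $\Lambda_T$ of width $N$, depth $2T+1$ and scale $B$ satisfies*
$$\Lambda_T(g,y)=B^2\gamma^T\,(g,\ \zeta^Ty)$$
*for all $g\in[0,\infty)^m$ and $y\in\mathbb R^{2m-2}$ such that*
$$g_2+\dots+g_m\le g_1,\qquad\|y\|_\infty\le g_1. \tag{3}$$

*Proof.* Write $h=h_m$, and let $H$ consist of the first $m$ rows of the Sylvester–Hadamard matrix of order $h$. Its entries are $\pm1$, its first row and first column consist of ones, and $HH^\top=hI$. Choose $B'\in(\sqrt m/N,B)$ and $0<\eta\le\min\{B-B',1/(2m)\}$. Put
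$$\gamma=(NB')^2/m,\qquad\zeta=4\eta^2/\gamma .$$

We split the odd hidden layers into $m$ blocks of $N/m$ neurons, and the even ones into $h$ blocks of $N/h$ neurons. In the first block of each layer we mark $2m-2$ disjoint pairs of neurons, which is possible since $N\ge14m^2$. An odd layer *holds* $(g,y)$ if every neuron of block $i$ has the value $g_i$, except that the $j$-th marked pair has the values $g_1\pm y_j$. The sum over block $i$ is then $(N/m)g_i$.

Every edge between odd block $i$ and even block $s$, in either order, gets the weight $B'H_{is}$. On the four edges joining the $j$-th marked pairs of consecutive layers we add $\eta\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. All weights lie in $[-B,B]$.

Suppose that an odd layer holds $(g,y)$ with $g\ge0$ satisfying (3). In the next layer, the preactivations in block $s$ equal $(NB'/m)(H^\top g)_s$, with $\pm2\eta y_j$ added on the marked pairs. They are nonnegative, for two reasons. First, $(H^\top g)_s\ge g_1-g_2-\dots-g_m\ge0$. Second, in the first block $(H^\top g)_1\ge g_1\ge|y_j|$, and $NB'/m\ge2\eta$. So $\varrho$ acts as the identity. In the following layer, block $i$ receives
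$$\frac{NB'}{h}\cdot\frac{NB'}{m}\,(HH^\top g)_i=\gamma g_i,$$
with $\pm4\eta^2y_j$ added on the marked pairs. This layer therefore holds $\gamma(g,\zeta y)$, which again satisfies (3).

The input weights make the first layer hold $B(g,y)$. After $T$ pairs of layers, the output weights read off $B$ times the vector that is held. □

We now come to the central step. A star has no embedding in a line, so a single expanding direction cannot record which leg a point lies on. We will give the legs rapidly increasing lengths. Far from the center, the size of the signal then identifies the leg. Near the center we give up a short initial segment of each leg. This segment is negligible for its own leg, but so long compared with all shorter legs that even the weak side signal can suppress them.

**Theorem 3.** *Let $m,N,B$ be as in Lemma 3 and let $n\ge2$. There is $C=C(m,n,N,B)$ with the following property. For all $R\ge1$ and $\epsilon\in(0,1]$, some bias-free NN of width $N$, scale $B$ and depth $C\log(2R/\epsilon)$ maps every $w\in W_{m,n}$ to a point $Rw'$ with*
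$$w'\in W_{m,n},\qquad\|w'-w\|_\infty\le\epsilon .$$

*Proof.* We first define four nonlinear maps, then combine two of them with Lemma 3, and finally iterate.

*Step 1: four maps of bounded cost.* Let $\delta\in(0,1)$ and $K\ge1/\delta$ be parameters. Put $a_0=0$ and, for $1\le j\le n$,
$$a_j=K^{j-n}/m,\qquad \tau_j=a_{j-1}/\delta .$$
Then $0\le\tau_j\le a_j\le1/m$. With the index $c$ running from $2$ to $m$, define
$$\mathsf S(r,(y_c))=\Big(r,\ \big(\textstyle\sum_ja_j\,q_j(y_c)\,v_j\big)\Big),\qquad \mathsf U(r,(y_c))=\Big(a_1r,\ \big(\textstyle\sum_j\frac{a_1}{a_j}\,q_j(y_c)\,v_j\big)\Big).$$
The encoder and the decoder are
$$\mathsf E(r,(y_c))=\big(r,(g_c),(y_c)\big),\qquad g_c=\textstyle\sum_j\varrho\big(q_j(y_c)-\tau_jr\big),$$
$$\mathsf D\big(r,(g_c),(z_c)\big)=\Big(r,\ \big(\textstyle\sum_ju_{c,j}v_j\big)\Big),\qquad u_{c,j}=\varrho\Big(\min\{g_c,a_jr\}-a_{j-1}r-\textstyle\sum_{i>j}q_i(z_c)\Big).$$

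The parameters $\delta$ and $K$ enter these formulas only through coefficients in $[-1,1]$. So each of the four maps is computed by a bias-free NN whose size and scale are bounded in terms of $m$ and $n$. By Lemma 2 and Remark 1, there are $c_0\in(0,1]$ and $L_0$, depending only on $m,n,B$, such that $c_0\mathsf S$, $c_0\mathsf U$, $c_0\mathsf E$ and $c_0\mathsf D$ are bias-free NNs of width $10m$, depth $L_0$ and scale $B$.

Since $c_0$ does not depend on $\delta$ or $K$, we may now fix $T$ with $c_0^2B^2\gamma^T\ge2$ and set $\delta=\zeta^T$.

*Step 2: one round.* Call $(r,(y_c))$ a *state* if $r>0$ and each $y_c$ has the form $tv_i$ with $0\le t\le a_ir$. For a state we have $0\le g_c\le r/m$ and $|y_c|\le r$. So its image under $\mathsf E$ satisfies (3) with $g_1=r$. By Lemma 3 and homogeneity, the NN $(c_0\mathsf D)\odot\Lambda_T\odot(c_0\mathsf E)$ maps the state to
$$c_0^2B^2\gamma^T\;\mathsf D\big(r,(g_c),(\delta y_c)\big).$$
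By Remark 1 we may reduce the prefactor to exactly $2$. We call the resulting NN a *round*.

Fix $c$ and let $y_c=tv_i$. Then $g_c=\varrho(t-\tau_ir)\le a_ir$. Moreover, $q_i(\delta y_c)=\delta t$, and the other $q_l(\delta y_c)$ vanish. There are three cases.

- If $j>i$, then $g_c\le a_ir\le a_{j-1}r$, so $u_{c,j}=0$.
- If $j<i$ and $t\le\tau_ir$, then $g_c=0$. If $j<i$ and $t>\tau_ir$, then $\delta t>a_{i-1}r\ge a_jr$. Either way $u_{c,j}=0$.
- If $j=i$, then $u_{c,i}=\varrho(g_c-a_{i-1}r)=\varrho\big(t-(\tau_i+a_{i-1})r\big)$.

Thus a round maps states to states. Apart from the common factor $2$, it preserves $r$, keeps each $y_c$ on its leg, and replaces $t$ by $\varrho(t-(\tau_i+a_{i-1})r)$.

*Step 3: iteration.* Let $w=(r,(t_cv_{i_c}))\in W_{m,n}$. Since $t_c\le1\le r$, the point $\mathsf S(w)$ is a state. We concatenate $c_0\mathsf S$, then $J$ rounds, and then $c_0\mathsf U$. The output is $c_0^2\,2^Ja_1\,w'$, where
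$$w'=\big(r,(t_c'v_{i_c})\big)\in W_{m,n},\qquad t_c'=\varrho\Big(t_c-Jr\,\frac{\tau_{i_c}+a_{i_c-1}}{a_{i_c}}\Big).$$
We have $r\le2$ and $(\tau_i+a_{i-1})/a_i\le2/(\delta K)$. The choice $K=4J/(\delta\epsilon)$ therefore gives $\|w'-w\|_\infty\le\epsilon$.

With this choice the gain is
$$c_0^2\,2^Ja_1=\frac{c_0^2}{m}\,2^J\Big(\frac{\delta\epsilon}{4J}\Big)^{n-1}.$$
The last factor is only polynomially small in $J$ and $\epsilon$. So the gain is at least $R$ for $J=\lceil C'\log(2R/\epsilon)\rceil$, where $C'$ depends only on $m,n,c_0,\delta$. By Remark 1 we reduce it to exactly $R$. Each round has depth at most $2L_0+2T+3$, which proves the depth bound. □

Theorem 3 allows us to lower the scale of any pair of networks that communicate through $W_{m,n}$.

**Lemma 4.** *Let $m,n,N,B$ be as in Theorem 3, and assume also that $(N-4m)B>1$. Let $\Phi_1:\mathbb R^D\to\mathbb R^{2m-1}$ and $\Phi_2:\mathbb R^{2m-1}\to\mathbb R^k$ be NNs of width $N-1$, depth $L$ and scale $S\ge1$, and suppose that $\Phi_1$ takes values in $W_{m,n}$. Then for every $\epsilon\in(0,1]$ there is a NN $\Phi$ of width $N$, scale $B$ and depth $C(L+\log(1/\epsilon))$ such that, for every $x$,*
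$$\Phi(x)=\Phi_2(w')\quad\text{for some }w'\in W_{m,n}\text{ with }\|w'-\Phi_1(x)\|_\infty\le\epsilon .$$
*Here $C$ depends only on $m,n,N,B,S$.*

*Proof.* Let $\theta=B/S$, and let $L_1,L_2\le L$ be the numbers of hidden layers of $\Phi_1$ and $\Phi_2$. We concatenate four NNs of scale $B$.

The first computes $\theta^{L_1+1}\Phi_1$, by Remark 1.

The last is obtained from $\Phi_2$. We treat its biases as weights on an additional input $\kappa>0$, carried by one more neuron per layer, and we multiply all weights by $\theta$. The resulting NN maps $(\kappa w,\kappa)$ to $\theta^{L_2+1}\kappa\,\Phi_2(w)$. We take $\kappa=\theta^{-L_2-1}$.

The third NN produces the constant $\kappa$. It has $\ell$ hidden layers. In each of them, $2(2m-1)$ neurons carry the input $z$, which is multiplied by $B$ at every step. Another $N-4m$ neurons receive the bias $B$ in the first layer and are fully connected, with weight $B$, from then on. Their common value grows by the factor $\xi=(N-4m)B>1$ per layer. Choose $\ell=O(L)$ with $B\xi^\ell\ge\kappa$. With suitable output weights, this NN computes $z\mapsto(B^{\ell+1}z,\kappa)$.

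The second NN is that of Theorem 3, with $R=\kappa\,B^{-\ell-1}\theta^{-L_1-1}=e^{O(L)}$. It is positively homogeneous, so it maps $\theta^{L_1+1}\Phi_1(x)$ to $\kappa B^{-\ell-1}w'$. The third NN turns this into $(\kappa w',\kappa)$, and the last returns $\Phi_2(w')$. □

**Lemma 5.** *Let $X\subset\mathbb R^D$ be compact, and let $P:\mathbb R^D\to\mathbb R^{2d+1}$ be linear and injective on $X$. Let $m\ge1$, let $N\ge4d+2k+14m^2$ be a multiple of $\nu_m$, and suppose that $NB>\sqrt m$ and $(N-4m)B>1$. Then every $f:X\to\mathbb R^k$ that factors through some $W_{m,n}$ is a uniform limit of elements of $\mathcal F_k(N,B)$.*

*Proof.* Replacing $B$ by $\min\{B,1\}$ preserves the hypotheses, so we assume $B\le1$. Write $f=\psi\circ\phi$ and let $\eta>0$. Choose $\epsilon\in(0,1]$ such that $|\psi(w)-\psi(w')|\le\eta$ whenever $\|w-w'\|_\infty\le2\epsilon$.

ReLU NNs of unrestricted size and scale are dense in the continuous maps on a compact set. So there is a NN $\Phi_2$ within $\eta$ of $\psi$ on $W_{m,n}$. The map $\phi\circ(P|_X)^{-1}$ is continuous on $P(X)$, and the retraction $\Pi$ is Lipschitz. Hence there is also a NN $G$ such that $\Phi_1=\Pi\circ G\circ P$ is within $\epsilon$ of $\phi$ on $X$.

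Apply Lemma 2 to $\Pi\circ G$ and to $\Phi_2$, and absorb $P$ into the first matrix. Then $\Phi_1$ has width $4d+4m+3$ and $\Phi_2$ has width $4m+2k+1$, both at most $N-1$. Lemma 4 gives $\Phi\in\mathcal F_k(N,B)$ with $\|\Phi-f\|_X\le2\eta$. □

The last ingredient is a piecewise linear instance of a known embedding theorem for products of dendrites and an interval [17, 18]. We include the short proof.

**Lemma 6.** *For every closed $d$-dimensional manifold $\mathcal M$ there are $n\ge2$ and a bi-Lipschitz embedding $\phi:\mathcal M\to W_{d+1,n}$ whose image is a finite union of $d$-simplices.*

*Proof.* Take a smooth triangulation of $\mathcal M$ [19], which is a bi-Lipschitz homeomorphism from a finite complex, and pass to its barycentric subdivision. Number the vertices $1,\dots,n$, and let $t_1,\dots,t_n$ be the barycentric coordinates. Let $V_i$ be the set of vertices that are barycenters of $i$-dimensional simplices. At each point, at most one vertex of each $V_i$ has a positive coordinate. Define $\phi=(r,y_2,\dots,y_{d+1})$ by
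$$r=1+\sum_{j\in V_0}\frac jn\,t_j,\qquad y_{i+1}=\sum_{j\in V_i}t_jv_j\quad(1\le i\le d).$$
Its values lie in $W_{d+1,n}$.

The $y_{i+1}$ determine all $t_j$ with $j\notin V_0$, and hence the sum $s=\sum_{j\in V_0}t_j$. If $s>0$, the ratio $(r-1)/s$ identifies the vertex of $V_0$ with a positive coordinate. So $\phi$ is injective. An injective map on a finite complex that is affine on each simplex is bi-Lipschitz. □

*Proof of Theorem 1.* (a) We choose a closed $(m-1)$-dimensional submanifold $\Sigma\subset\mathcal M$ and a smooth map $f_*$ from $\mathcal M$ to the unit ball of $\mathbb R^m\subset\mathbb R^k$. The restriction of $f_*$ to $\Sigma$ will be a map to the sphere $\mathbb S^{m-1}$ that is not null-homotopic.

If $m=d+1$, take $\Sigma=\mathcal M$. Let $f_*:\mathcal M\to\mathbb S^d$ be a smooth map of degree one modulo 2, obtained by collapsing the complement of a coordinate disc.

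If $m\le d$, take a chart $(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$ and let $\Sigma=\{|x'|=1,\ x''=0\}$. Let $f_*$ be $2x'/(1+|x'|^2)$, multiplied by a cutoff function that equals one on $\Sigma$.

Let $E=\{tx:x\in\Sigma,\ 0\le t\le1\}$, a finite union of Lipschitz images of $[0,1]^m$. Let $\Phi'$ consist of the first $m$ outputs of $\Phi$, and put $e=\|\Phi-Rf_*\|_{\mathcal M}$. We may assume $e<R$.

Fix $y\in\mathbb R^m$ with $|y|<R-e$. On $\Sigma$ we have $|\Phi'-y-Rf_*|<R$. So the straight-line homotopy from $\Phi'-y$ to $Rf_*$ avoids the origin. If $y\notin\Phi'(E)$, then $(x,t)\mapsto\Phi'(tx)-y$ contracts $(\Phi'-y)|_\Sigma$ to a point within $\mathbb R^m\setminus\{0\}$, which is impossible. Hence $\Phi'(E)$ contains the open ball of radius $R-e$. Lemma 1 now gives (2) with $C_0=\sqrt D\,(\operatorname{vol}_m(E)/\omega_m)^{1/m}$, where $\omega_m$ is the volume of the unit ball.

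(b) If $NB\le\sqrt m$, then by (2) the map $Rf_*$ is not a uniform limit of networks once $R>C_0B$.

Suppose that $NB>\sqrt m$. Since $m\ge2$, we have $N\ge28m$, and so $(N-4m)B>\frac67\sqrt2>1$. By Whitney's projection argument [20], some linear map $P:\mathbb R^D\to\mathbb R^{2d+1}$ restricts to a smooth embedding of $\mathcal M$. By Lemma 5, it remains to show that every $f\in C(\mathcal M,\mathbb R^k)$ factors through some $W_{m,n}$.

If $m=k$, choose $M>0$ with $|f|\le M$ and set
$$\phi=\Big(\frac32+\frac{f_1}{2M},\ \Big(\frac12+\frac{f_2}{2M}\Big)v_1,\ \dots,\ \Big(\frac12+\frac{f_k}{2M}\Big)v_1\Big). \tag{4}$$
Then $\phi$ takes values in $W_{k,2}$, and $f=\psi\circ\phi$ with $\psi$ affine. If $m=d+1<k$, take $\phi$ from Lemma 6, and let $\psi$ be a continuous extension of $f\circ\phi^{-1}$ to $W_{d+1,n}$. □

*Proof of Corollary 1.* (i) The proof of (a) in the case $m\le d$ applies in the interior of the cube. For (b), use (4) if $k\le d$. If $k>d$, use the affine embedding of $[0,1]^d$ in $W_{d,2}$.

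(ii) We apply Lemma 5 with $m=1$, so that $W_{1,n}=[1,2]$. Every continuous scalar function factors through $[1,2]$, which proves the last assertion.

For the $L^p$ assertion it suffices to approximate a continuous $f$. Choose finitely many disjoint compact sets $E_i$ of small diameter whose union has $\mu$-measure close to one, and points $x_i\in E_i$. Let $\phi:\mathcal M\to[1,2]$ be continuous and take distinct constant values $s_i$ on the $E_i$. Let $\psi$ be piecewise linear, with $\psi(s_i)=f(x_i)$ and $|\psi|\le\|f\|_{\mathcal M}$. Then $\psi\circ\phi$ is as close to $f$ in $L^p(\mu)$ as we wish, and Lemma 5 applies to it. □

### 4.2. Proof of Theorem 2

We replace the qualitative approximations in Lemma 5 by the following estimate, which is proved in Appendix A.

**Lemma 7.** *Let $X\subset\mathbb R^p$ be a finite union of compact sets $X_j$, and suppose that for each $j$ some linear map $\pi_j:\mathbb R^p\to\mathbb R^d$ is bi-Lipschitz on $X_j$. For every $F\in\mathcal H_q(\beta,X,M)$ and $\ell\in\mathbb N$ there is a NN $G$ of width $N_2(d,p,q,\beta)$, depth $C\ell$ and scale $C$ such that*
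$$|G(z)-F(x)|\le C\big(\ell^{-2/d}+|z-x|\big)^\beta\qquad\text{for }x\in X,\ |z-x|\le1 .$$
*The constant $C$ does not depend on $F$ or $\ell$.*

*Proof of Theorem 2.* We may assume $B\le1$. Let $f\in\mathcal H_k(\beta,\mathcal M,M)$, let $\ell$ be large, and put $\epsilon=\ell^{-2/d}$. The constants below do not depend on $f$ or $\ell$. The map $P$ from the proof of Theorem 1 is bi-Lipschitz on $\mathcal M$. The manifold $P(\mathcal M)$ is a finite union of graphs over tangent planes, so Lemma 7 applies to it. By Lemma 2, the retraction $\Pi$ is computed with width at most $8m$.

Suppose first that $m=k$, and let $\phi$ be given by (4). Lemma 7 yields a NN $\Phi_1=\Pi\circ G\circ P$ within $C\epsilon^\beta$ of $\phi$ on $\mathcal M$. Let $\Phi_2$ be the affine map $\psi$, written as a NN.

Suppose next that $m=d+1<k$, and let $\phi$ be given by Lemma 6. Lemma 7, with exponent one, yields a NN $\Phi_1=\Pi\circ G\circ P$ within $C\epsilon$ of $\phi$ on $\mathcal M$. The lemma also applies to the polyhedron $\phi(\mathcal M)$ and the $\beta$-Hölder map $f\circ\phi^{-1}$. It yields a NN $\Phi_2$ with $|\Phi_2(w')-f(x)|\le C\epsilon^\beta$ whenever $w'$ is within a fixed multiple of $\epsilon$ of $\phi(x)$.

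In both cases, $\Phi_1$ and $\Phi_2$ have depth $O(\ell)$, bounded scale, and width bounded in terms of $d,k,\beta$. Choose $N_1\ge14m^2$ larger than this width. Lemma 4 gives a NN of width $N$, scale $B$ and depth $O(\ell+\log(1/\epsilon))=O(\ell)$, whose error is at most $C\epsilon^\beta=C\ell^{-2\beta/d}$. Taking $\ell$ proportional to $L$ proves the theorem for large $L$. The zero network covers the remaining values of $L$. □

## Appendix A. Proof of Lemma 7

We use the following case of a theorem of Nagler [7, Theorem 3.1]. *For $s\in(0,1]$ and $e\in\mathbb N$ there are $A$ and $C$, depending only on $s$ and $e$, such that for every $\ell\in\mathbb N$, every function in the unit $s$-Hölder ball on $[0,1]^e$ is uniformly within $C\ell^{-2s/e}$ of a NN of width $2A$, depth $A\ell$ and scale $1$.* After affine changes of variables, the same holds for any fixed cube and any fixed Hölder ball. The width is unchanged, and the scale is bounded independently of $\ell$.

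Treating the coordinates of $F$ in parallel, we may assume $q=1$. Extend $F$ to $\mathbb R^p$ with the same Hölder constant, and extend $(\pi_j|_{X_j})^{-1}$ to a Lipschitz map $s_j:\mathbb R^d\to\mathbb R^p$. Define
$$F_j(z)=F\big(s_j(\pi_jz)\big)-M\,\big\|z-s_j(\pi_jz)\big\|_1^\beta .$$
The Hölder condition gives $F_j\le F$ everywhere. If $x\in X_j$, then $s_j(\pi_jx)=x$. Hence $|z-s_j(\pi_jz)|\le C|z-x|$, and so $F_j(z)\ge F(z)-C|z-x|^\beta$. It follows that
$$\big|\max_jF_j(z)-F(x)\big|\le C|z-x|^\beta\qquad\text{for all }x\in X. \tag{A.1}$$

For $z$ within distance one of $X$, all the arguments in the formula for $F_j$ lie in fixed cubes. We apply the quoted theorem three times, approximating

- the $d$-variate function $F\circ s_j$ within $C\ell^{-2\beta/d}$;
- each coordinate of $s_j$ within $C\ell^{-2/d}$;
- the function $t\mapsto t^\beta$, on a fixed interval, within $C\ell^{-2\beta}$.

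The $\ell^1$-norm is computed exactly by one hidden layer. Substituting these approximations changes $F_j$ by at most $C\ell^{-2\beta/d}$.

Finally, we evaluate the approximations of $F_1,F_2,\dots$ one after another, while $2p+3$ further neurons carry $z$ and the running maximum. The number of pieces then affects the depth only by a constant factor, and it does not affect the width. Together with (A.1), this proves the lemma. □
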